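\documentclass[12pt]{article}
\usepackage[hmargin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\B}{\mathbb{B}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Var}{\operatorname{Var}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}\ }

\begin{document}
\title{Worst-Case Size of Permutation Tests for Copula Equality,
With and Without Re-ranking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seo (2018) tests whether two samples with unknown continuous margins share a
copula by permuting their normalized ranks and ranking each permuted sample
again. That paper proves asymptotic validity at every fixed smooth copula and
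warns against omitting the second ranking. We study the worst case over
copulas, for samples of comparable sizes, and find that the comparison is
reversed. For bivariate data and every $L_p$ statistic with $p>1$, the size of
the re-ranked test tends to one at every nominal level $\alpha$. Without
re-ranking, the bivariate Kolmogorov--Smirnov test has limiting size
$(4+o(1))\alpha\log(1/\alpha)$ as $\alpha\to0$. In dimension $d$ its limiting
size is $\alpha^{1/(d-1)^2+o(1)}$, and a change of norm in the permutation step
brings this to exactly $\alpha$. For two bivariate samples of equal size we
also bound the null tail of the Kolmogorov--Smirnov statistic in closed form,
for every sample size and every copula. In large samples the bound has leading
term $32t^2e^{-2t^2}$ as $t\to\infty$, and the constant $32$ cannot be lowered.
\end{abstract}

\section{Introduction}

Whether two populations have the same dependence structure is a question about
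their copulas. If the marginal distributions were known, both samples could be
transformed to the unit cube, and a permutation test would control the
probability of a false rejection for every copula and every sample size. In
practice the margins are unknown and normalized ranks take the place of the
transformed data. These are not exchangeable across samples, so it is natural
to ask how much of the guarantee survives.

Seo (2018) compares two ways of permuting normalized ranks. The \emph{plain}
test treats them as if they were the transformed data. The \emph{re-ranked}
test ranks each permuted sample again. At a fixed smooth copula, the re-ranked
test reproduces the null limit of the statistic, while the plain test
reproduces the limit that would apply with known margins. Seo therefore
recommends the former, and reports simulations in which its level is accurate
even in very small samples.

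Beare and Seo (2020) use re-ranking to test copula symmetry. Other tests of
copula equality, also justified asymptotically, are due to R\'emillard and
Scaillet (2009), Ngounou Bakam and Pommeret (2021), Lyu and Belalia (2023) and
Baringhaus and Gr\"ubel (2026). B\"ucher et al.\ (2014) greatly weaken the
smoothness needed to bootstrap the empirical copula. Limits taken at a fixed
copula do not, however, control the \emph{size} of a test, which is its largest
null rejection probability (see Andrews and Guggenberger, 2010). To our
knowledge the size of neither of the two permutation tests has been determined.

In this paper we construct bivariate copulas under which the re-ranked test,
with any $L_p$ statistic for $p>1$, rejects a true null hypothesis with
probability tending to one. Seo's theorem thus has no uniform version, not even
one with an inflated level below one. The plain Kolmogorov--Smirnov test does
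have such a version, and we find the best possible inflation at small levels,
including the constant when $d=2$.

The positive results come from a sharp comparison between ranked and unranked
data. The familiar triangle inequality bounds the error of the empirical copula
by about $d+1$ times that of the empirical distribution function, which gives a
tail exponent $2t^2/(d+1)^2$. We show that the worst-case exponent is
$2t^2/(d-1)^2$. For $d=2$, unknown margins cost nothing in the exponent and
exactly a factor of four in the leading constant. Two earlier results are
closest to this one. Genest and Segers (2010) show that ranking reduces the
limiting covariance function of the empirical process for left tail decreasing
bivariate copulas. Our comparison concerns suprema, holds sample by sample and
applies to all copulas. Adler and Brown (1986) find the least favorable
bivariate distribution for the Gaussian limit of the one-sided
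Kolmogorov--Smirnov statistic with known margins. We prove and use a finite
sample form of their comparison.

Section 2 defines the tests and gives the example on which re-ranking fails.
Section 3 treats tests that do not re-rank. Section 4 evaluates some of the
bounds at conventional levels, and Section 5 concludes. All proofs are in the
Appendix.

\section{Failure of the re-ranked test}

We observe two independent i.i.d.\ samples, of sizes $n$ and $m$, from
distributions on $\mathbb R^d$, $d\ge2$, with continuous margins. Put $N=n+m$
and $\kappa=\sqrt{nm/N}$. All limits in $N$ are taken with $d$ fixed and
\begin{equation}
n/N\to\lambda\in(0,1).
\end{equation}
The pseudo-observations of a sample are its coordinatewise ranks divided by its
size. Their distribution functions in the two samples are the empirical copulas
$\hat C_1$ and $\hat C_2$, and the test statistic is
\[
T^{(p)}=\kappa\|\hat C_1-\hat C_2\|_p ,
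\]
where the norm refers to Lebesgue measure on $[0,1]^d$.

Pool the $N$ pseudo-observations and let a uniform random permutation $\pi$
split them into groups of sizes $n$ and $m$. Let $\tilde C_1^\pi,\tilde
C_2^\pi$ be the empirical distribution functions of these groups. Let $\hat
C_1^\pi,\hat C_2^\pi$ be their empirical copulas, with tied values given the
larger rank as in Seo (2018). The re-ranked and the plain p-values are
\[
\hat\rho^{(p)}=P_\pi\big(\kappa\|\hat C_1^\pi-\hat C_2^\pi\|_p\ge T^{(p)}\big),
\qquad
\tilde\rho^{(p)}=P_\pi\big(\kappa\|\tilde C_1^\pi-\tilde C_2^\pi\|_p\ge T^{(p)}\big),
\]
where $P_\pi$ holds the data fixed. A test rejects when its p-value is at most
$\alpha\in(0,1)$. We write $P_C$ for probability when both samples have copula
$C$. The margins do not matter because only ranks are used. A supremum over $C$
runs over all $d$-variate copulas. The class $\mathcal P$ consists of the
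polynomial copulas with positive density, all of which meet Seo's smoothness
assumption.

Seo observes that a mixture of two distributions with the same copula can have
a different copula, and ranks the samples in order to align them before they
are mixed. Our example exploits the fact that this alignment is accurate only
to order $N^{-1/2}$. Let $U$ be uniform and let $V=U$, except on a short
interval of length $h$, where the order is reversed. Take $N^{-1}\ll h\ll
N^{-1/2}$. Each empirical copula then looks like $M(u,v)=\min(u,v)$ with a dent
of depth $h/2$. The two dents are about $N^{-1/2}$ apart and do not overlap, so
$\|\hat C_1-\hat C_2\|_\infty\approx h/2$. If $n=m$, each permuted group
inherits both dents at half their depth. Re-ranking moves the dents but does
not deepen them. Nearly every permutation therefore gives a distance of at most
about $h/4$, and the test rejects. For finite $p$ we use many such intervals.

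\begin{theorem}\label{t:one}
Let $d=2$ and $1<p\le\infty$, and assume (1). There are copulas
$C_N\in\mathcal P$ such that
\[
P_{C_N}\big(\hat\rho^{(p)}\le\exp(-N^{1/5})\big)\to1 .
\]
In particular, $\sup_CP_C(\hat\rho^{(p)}\le\alpha)\to1$ for every
$\alpha\in(0,1)$.
\end{theorem}

The theorem covers both statistics used in Seo's simulations, $p=2$ and
$p=\infty$. It does not contradict Theorem 3.2 of that paper, since $C_N$
changes with $N$ and approaches $M$.

\section{Tests without re-ranking}

We now write $T=T^{(\infty)}$. For $u\in[0,1]^d$, let $u_{(q)}$ be obtained by
setting all coordinates except the $q$-th to one. For a bounded function $f$ on
the cube, define
\begin{equation}
\|f\|_*=\max_{S\subset\{1,\dots,d\}}\ \sup_{u}\Big|f(u)-\sum_{q\in S}f(u_{(q)})\Big| .
\end{equation}
When $d=2$ and $f$ is a difference of two distribution functions, the four
choices of $S$ measure the discrepancy on the four quadrants with corner $u$.
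Thus $\|f\|_*$ is then the distance of Peacock (1983).

Let $\HH_1$ and $\HH_2$ be the unobserved empirical distribution functions of
the two samples after transformation by their true margins. Our first lemma
says that ranking is a contraction from $\|\cdot\|_*$ to $\|\cdot\|_\infty$.

\begin{lemma}\label{l:contr}
Almost surely,
$\|\hat C_1-\hat C_2\|_\infty\le\|\HH_1-\HH_2\|_*+\epsilon_{n,m}$, where
$\epsilon_{n,m}=0$ if $n=m$ and $\epsilon_{n,m}=d/\min(n,m)$ otherwise.
\end{lemma}

Under the null hypothesis the transformed data are exchangeable, but the
permutation law of $\|\HH_1-\HH_2\|_*$ depends on their unknown arrangement. In
the plane, and for one orientation of the quadrants, we can identify the worst
arrangement. Adler and Brown (1986) obtained the Gaussian counterpart of the
next lemma from Slepian's inequality.

\begin{lemma}\label{l:swap}
Let $\xi_1,\dots,\xi_N$ be exchangeable real random variables and let $\sigma$
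be a fixed permutation of $\{1,\dots,N\}$. Then
\[
D(\sigma)=\max_{0\le i,j\le N}\ \sum_{l\le i,\ \sigma(l)\le j}\xi_l
\]
is stochastically largest when $\sigma$ is decreasing, in which case
$D(\sigma)=\max_{0\le i\le j\le N}\sum_{i<l\le j}\xi_l$.
\end{lemma}

Let $\B_C$ be the $C$-Brownian bridge, the centered Gaussian process with
covariance $C(u\wedge v)-C(u)C(v)$. For fixed $C\in\mathcal P$ we have
\begin{equation}
\kappa(\hat C_1-\hat C_2)\rightsquigarrow\CC_C,\qquad
\CC_C(u)=\B_C(u)-\sum_{q=1}^d\partial_qC(u)\B_C(u_{(q)}),
\end{equation}
in $\ell^\infty([0,1]^d)$ (Fermanian et al., 2004; Seo, 2018, Lemma 3.1). The
gradient of a copula lies in $[0,1]^d$, so $\|\CC_C\|_\infty\le\|\B_C\|_*$. Our
third lemma shows that this inequality is nearly attained close to every
copula.

\begin{lemma}\label{l:dense}
For every copula $C$ there are $C_j\in\mathcal P$ such that $C_j\to C$
uniformly and $\|\CC_{C_j}\|_\infty\rightsquigarrow\|\B_C\|_*$.
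\end{lemma}

We can now describe the worst-case null distribution of $T$. Part (i) below is
an analogue for copulas of the univariate formula of Gnedenko and Korolyuk
(1951). It gives a valid test that needs no resampling and no smoothness.

\begin{theorem}\label{t:tail}
\begin{enumerate}
\item[(i)] Let $d=2$ and $n=m$. For every copula $C$ and every integer
$1\le c\le n$,
\[
P_C\big(n\|\hat C_1-\hat C_2\|_\infty\ge c\big)\le
8\Big(1+\frac{c(2c+1)}{n+c+1}\Big)\binom{2n}{n+c}\Big/\binom{2n}{n}.
\]
\item[(ii)] Under (1), for every $d\ge2$ and $t>0$,
\[
\sup_CP_C(T>t)\to\Psi_d(t)\equiv\sup_CP(\|\B_C\|_*>t).
\]
\item[(iii)] We have $\Psi_2(t)\le8(1+4t^2)e^{-2t^2}$ for all $t>0$. As
$t\to\infty$,
\[
\Psi_2(t)\sim32t^2e^{-2t^2}\qquad\text{and}\qquad
\log\Psi_d(t)\sim-\frac{2t^2}{(d-1)^2}.
\]
\end{enumerate}
\end{theorem}

We turn to the plain test. Let $b$ be a standard Brownian bridge. Let
$t_\alpha$ and $q_\alpha(C)$ be the upper $\alpha$ quantiles of $\|b\|_\infty$
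and $\|\B_C\|_\infty$.

\begin{theorem}\label{t:plain}
\begin{enumerate}
\item[(i)] Let $d=2$ and $n=m$. For every $n$, every copula $C$ and every
$\alpha\in(0,1)$,
\[
P_C(\tilde\rho^{(\infty)}\le\alpha)\le8\alpha\{1+4\log(1/\alpha)\}.
\]
\item[(ii)] Under (1), for every $d\ge2$ and $\alpha\in(0,1)$,
\[
\sup_CP_C(\tilde\rho^{(\infty)}\le\alpha)\to
s_d(\alpha)\equiv\sup_CP\big(\|\B_C\|_*>q_\alpha(C)\big).
\]
Moreover $s_d(\alpha)=\sup_{C\in\mathcal P}\liminf_N
P_C(\tilde\rho^{(\infty)}\le\alpha)$.
\item[(iii)] As $\alpha\to0$,
\[
s_2(\alpha)\sim4\alpha\log(1/\alpha)\qquad\text{and}\qquad
s_d(\alpha)=\alpha^{1/(d-1)^2+o(1)} .
\]
\end{enumerate}
\end{theorem}

Unlike the re-ranked test, the plain test can therefore be made uniformly valid
by lowering its nominal level. Alternatively, we may keep the level and change
the norm in the permutation step. Put
$\rho^*=P_\pi(\kappa\|\tilde C_1^\pi-\tilde C_2^\pi\|_*\ge T)$.

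\begin{theorem}\label{t:star}
Under (1), $\sup_CP_C(\rho^*\le\alpha)\to\alpha$ for every $d\ge2$ and
$\alpha\in(0,1)$.
\end{theorem}

The merely logarithmic inflation in the plane does not extend to the
Cram\'er--von Mises statistic. A smoothed version of the copula $C^\dagger$
from Section 2 of Seo (2018) shows this.

\begin{proposition}\label{p:cvm}
Let $d=2$ and assume (1). There is a fixed $C\in\mathcal P$ such that
$\liminf_NP_C(\tilde\rho^{(2)}\le\alpha)\ge\alpha^{2/3}$ for all sufficiently
small $\alpha$.
\end{proposition}

\begin{remark}
With known margins and $d=2$, the worst-case limiting tail is
$\sup_CP(\|\B_C\|_\infty>t)\sim8t^2e^{-2t^2}$. The upper bound follows from
(\ref{e:gauss}) in the Appendix, and the countermonotone copula attains it by
(\ref{e:kk}). So in the worst case, ignorance of the margins multiplies small
tail probabilities by four. In dimension $d$ it multiplies large critical
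values by $d-1$.
\end{remark}

\begin{remark}
The proof of Lemma \ref{l:contr} also gives
$\|\hat C_1-C\|_\infty\le\|\HH_1-C\|_*+d/n$. Since $\Psi_2(2)<0.046$, the band
$\hat C_1\pm2/\sqrt n$ has asymptotic coverage above $95\%$, uniformly over all
bivariate copulas.
\end{remark}

\section{Numerical values}

For the comonotone copula $M$ we have $\B_M(u)=b(\min_qu_q)$, and hence
$q_\alpha(M)=t_\alpha$. When $d=2$, $\|\B_M\|_*=\max b-\min b$. For any $d$,
taking $S=\{1,\dots,d\}$ and $u$ on the diagonal in (2) gives
$\|\B_M\|_*\ge(d-1)\|b\|_\infty$. Therefore
\begin{equation}\label{e:M}
s_2(\alpha)\ge P(\max b-\min b>t_\alpha),\qquad
s_d(\alpha)\ge P\Big(\|b\|_\infty>\frac{t_\alpha}{d-1}\Big).
\end{equation}
Table 1 evaluates these bounds from the series (\ref{e:kk}). By Theorem
\ref{t:plain}(ii), each entry is exceeded in large samples at some fixed
polynomial copula. The plain test should thus not be used at conventional
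levels without a correction.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
\hline\hline
$\alpha$&$d=2$&$d=3$&$d=4$\\ \hline
0.10&0.49&0.84&0.99\\
0.05&0.31&0.74&0.98\\
0.01&0.09&0.52&0.93\\
\hline\hline
\end{tabular}
\caption{Lower bounds on the limiting size of the plain Kolmogorov--Smirnov
test, rounded down.}
\end{table}

\section{Final remarks}

Re-ranking makes the permutation test asymptotically exact at each smooth
copula, but for $p>1$ it leaves no guarantee in the worst case. Permuting
without re-ranking gives a Kolmogorov--Smirnov test whose worst case can be
computed and corrected. The correction has a price: the tests of Theorems
\ref{t:tail}(i) and \ref{t:star} are conservative at many copulas. Our
optimality statements concern the statistic $T$ and the critical values studied
here, not all tests of copula equality. We have not determined the size of the
re-ranked test for $p=1$, or that of the plain test for finite $p$.

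\appendix
\section{Proofs}

We identify a copula with its probability measure and also index $\B_C$ by
sets. The symbol $A$ denotes a constant that depends at most on $d$ and may
change from line to line. We use the following standard facts. For (G1) and
(G2) see van der Vaart and Wellner (1996, Appendix A.2 and Sections 2.2 and
2.6), and for (G3) see Davydov et al.\ (1998, Theorem 11.1).

\begin{enumerate}
\item[(G1)] (Borell) A bounded, separable, centered Gaussian process $X$ with
variances at most $\sigma^2$ satisfies $P(\sup X>E\sup X+x)\le
e^{-x^2/(2\sigma^2)}$ for $x>0$.
\item[(G2)] (Dudley) For every copula $C$ and Borel set $G$,
$E\sup_Q|\B_C(Q\cap G)|\le A\,C(G)^{1/2}$, where $Q$ runs over orthants.
\item[(G3)] A continuous norm of a nonzero centered Gaussian element of a
separable Banach space has a continuous distribution function that is strictly
increasing on $[0,\infty)$.
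\end{enumerate}
If $C_j\to C$ uniformly, then $\B_{C_j}\rightsquigarrow\B_C$ in the space of
continuous functions, since the covariances converge and
$E\{\B_{C_j}(u)-\B_{C_j}(v)\}^2\le|u-v|_1$. Finally, the formulas of Kolmogorov
and of Kuiper (1960) are
\begin{equation}\label{e:kk}
\begin{split}
P(\|b\|_\infty>t)&=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2t^2},\\
P(\max b-\min b>t)&=2\sum_{j\ge1}(4j^2t^2-1)e^{-2j^2t^2}.
\end{split}
\end{equation}

\pf{Theorem \ref{t:one}}
For fixed $n$ and $m$, the law of the ranks is continuous in $C$ under uniform
convergence, because ties have probability zero. The class $\mathcal P$ is
dense: take Bernstein copulas (Sancetta and Satchell, 2004) and mix in a little
of the independence copula. So it suffices to find copulas of any kind with the
stated property.

Let $h=N^{-1/2}/\log N$ and $a_j=1/4+jN^{-1/2}\log N$ for $1\le j\le K$. Here
$K=1$ if $p=\infty$, and $K=\lfloor\sqrt N/(4\log N)\rfloor$ otherwise. Let $U$
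be uniform. Put $V=2a_j+h-U$ when $U\in[a_j,a_j+h]$ and $V=U$ elsewhere, and
let $C_N$ be the law of $(U,V)$. Define the Lipschitz function
\[
g_a(u,v)=\max\{0,\ \min(u-a,\ v-a,\ a+h-u,\ a+h-v)\}.
\]
Its maximum is $h/2$. For finite $p$, $\Gamma=\int_{\mathbb R^2}g_a^p$ is a
constant multiple of $h^{p+2}$.

\emph{The original samples.} Let $a_{lj}$ be the fraction of sample $l$ with
$U<a_j$, and let $J_{lj}=[a_{lj},a_{lj}+2h]$. Call $j$ separated if $J_{1j}$
and $J_{2j}$ are disjoint. The binomial variable $na_{1j}$ has atoms of size
$O(N^{-1/2})$ and is independent of $a_{2j}$. So $j$ fails to be separated with
probability $O(h\sqrt N)=o(1)$, uniformly in $j$. By the Markov,
Dvoretzky--Kiefer--Wolfowitz and Bernstein inequalities, the following hold
with probability tending to one:
\begin{itemize}
\item all but $o(K)$ indices are separated;
\item $|a_{lj}-a_j|\le\frac14N^{-1/2}\log N$ for all $l,j$, so that intervals
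with different $j$ are disjoint;
\item each $[a_j,a_j+h]$ contains a fraction $h(1+o(1))$ of each sample,
uniformly in $j$.
\end{itemize}
Fix such data. The pseudo-observations of sample $l$ lie on the diagonal,
except for one decreasing run in each square $J_{lj}^2$. Hence $M-\hat C_l$
equals $g_{a_{lj}}+o(h)$ on $J_{lj}^2$ and is $O(1/N)$ off these squares. It
follows that
\begin{equation}\label{e:obs}
\|\hat C_1-\hat C_2\|_p^p\ge(2-o(1))K\Gamma\quad(p<\infty),\qquad
\|\hat C_1-\hat C_2\|_\infty\ge(1-o(1))h/2 .
\end{equation}

\emph{The permuted samples.} Merge $J_{1j}$ and $J_{2j}$ whenever they meet.
This gives disjoint intervals $J$ of length at most $4h$, and every pooled
point lies on the diagonal or in some $J^2$. For large $N$, each $J^2$ contains
at most $\sqrt N$ points. Consider a rectangle inside some $J^2$. By
Hoeffding's (1963) inequality for sampling without replacement, the number of
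its points sent to the first group is within $N^{3/8}$ of its mean, except with
probability $2\exp(-N^{1/4})$. Rectangles cut out at most $(N+1)^4$ subsets of
the points. So outside an event of $P_\pi$-probability at most
$\exp(-N^{1/5})$, both groups give every such rectangle its pooled mass up to
an error $O(N^{-5/8})=o(h)$. Fix a permutation outside that event.

Let $H$ be the empirical distribution of either group, with margins $F$ and
$G$, and put
\[
\delta(x,y)=\min\{F(x),G(y)\}-H(x,y)
=\min\big\{H([0,x]\times(y,1]),\ H((x,1]\times[0,y])\big\}.
\]
This vanishes unless $x$ and $y$ belong to the same $J$. In that case only
points of $J^2$ are counted on the right, so $\delta=O(h)$ and $\delta$ is
within $o(h)$ of its pooled counterpart. The pooled distribution function is
$(n\hat C_1+m\hat C_2)/N$, and its margins are uniform up to $O(1/N)$. Writing
$\lambda_1=\lambda$ and $\lambda_2=1-\lambda$, we obtain
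\[
\delta=\lambda_lg_{a_{lj}}+o(h)\quad\text{on }J_{lj}^2,\text{ for separated }j .
\]
The margins $F$ and $G$ put equal mass to the left of each $J$. So there is a
shift $z_J$ such that both $F(x)$ and $G(x)$ equal $x+z_J+o(h)$ on $J$.

Let $x_u$ be the largest first coordinate in the group with $F(x_u)\le u$, or
zero if there is none. Define $y_v$ likewise. The re-ranked copula of the group
is $\hat C^\pi(u,v)=H(x_u,y_v)$. No coordinate value occurs more than twice, so
$u-F(x_u)$ and $v-G(y_v)$ are $O(1/N)$, and
\[
0\le M(u,v)-\hat C^\pi(u,v)=\delta(x_u,y_v)+O(1/N).
\]
If $x_u,y_v\in J$, then $(u,v)=(x_u+z_J,y_v+z_J)+o(h)$. Such $(u,v)$ fill an
area $O(h^2)$. Thus a separated index contributes at most
$(\lambda_1^p+\lambda_2^p+o(1))\Gamma$ to $\iint\delta(x_u,y_v)^p\,du\,dv$, and
any other index contributes $O(\Gamma)$. Up to logarithms, $K\Gamma$ is
$N^{-(p+1)/2}$. This dominates $N^{-p}$ because $p>1$, so the term $O(1/N)$ is
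negligible. As $|x-y|^p\le x^p+y^p$ for $x,y\ge0$,
\[
\|\hat C_1^\pi-\hat C_2^\pi\|_p^p\le2(\lambda_1^p+\lambda_2^p+o(1))K\Gamma .
\]
For $p=\infty$ the only index is separated, and $\|\hat C_1^\pi-\hat
C_2^\pi\|_\infty\le(\max(\lambda_1,\lambda_2)+o(1))h/2$. In either case the
bound is eventually smaller than (\ref{e:obs}). \qed

\pf{Lemma \ref{l:contr}}
Let $F_q$ and $G_q$ be the margins of $\HH_1$ and $\HH_2$, and let
$f=\HH_1-\HH_2$. Fix $u$. Let $x_q$ and $y_q$ be the order statistics of ranks
$\lfloor nu_q\rfloor$ and $\lfloor mu_q\rfloor$ in coordinate $q$ of the two
transformed samples, with the value zero for rank zero. Then $\hat
C_1(u)=\HH_1(x)$, $\hat C_2(u)=\HH_2(y)$ and
$|F_q(x_q)-G_q(y_q)|\le\epsilon_{n,m}/d$. With $S=\{q:x_q>y_q\}$,
\[
\HH_2(x)-\HH_2(y)\le\sum_{q\in S}\{G_q(x_q)-G_q(y_q)\}
\le-\sum_{q\in S}f(x_{(q)})+\epsilon_{n,m}.
\]
Adding $f(x)$ gives $\hat C_1(u)-\hat C_2(u)\le\|f\|_*+\epsilon_{n,m}$. Now
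exchange the samples. \qed

\pf{Lemma \ref{l:swap}}
If $\sigma$ is not decreasing, there are $r$ and $a<a'$ with $\sigma(a)=r$ and
$\sigma(a')=r+1$. Exchanging these two values gives a permutation $\sigma'$
with one more inversion. It suffices to prove $P(D(\sigma')<c)\le
P(D(\sigma)<c)$ for every $c$.

Let $Q_{ij}=\{l\le i:\sigma(l)\le j\}$, and define $Q'_{ij}$ from $\sigma'$.
These sets agree unless $j=r$ and $i\ge a$. For $a\le i<a'$ we have
$Q_{ir}=Q_{i,r+1}$ and $Q'_{ir}=Q'_{i,r-1}$, so these indices may be dropped
from both maxima. For $i\ge a'$,
\[
Q_{ir}=Q_{i,r-1}\cup\{a\},\qquad Q'_{ir}=Q_{i,r-1}\cup\{a'\}.
\]
Every remaining set is common to both families, and contains $a$ if it contains
$a'$. Condition on the unordered pair $\{\xi_a,\xi_{a'}\}$ and on all other
$\xi_l$. There are an event $G$ and thresholds $s,s'$, all determined by the
conditioning, such that
\[
\{D(\sigma)<c\}=G\cap\{\xi_a<s,\ \xi_a<s'\},\qquad
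\{D(\sigma')<c\}=G\cap\{\xi_a<s,\ \xi_{a'}<s'\}.
\]
The variables $\xi_a$ and $\xi_{a'}$ have the same conditional law. On $G$, the
first event thus has conditional probability
$\min\{P(\xi_a<s),P(\xi_{a'}<s')\}$, which is at least that of the second. \qed

\pf{Lemma \ref{l:dense}}
Fix $\varepsilon>0$. We construct $C'\in\mathcal P$ within $\varepsilon$ of $C$
with the following property. For every $u$ and $S$ there is $u'$ such that
$|u'-u|_\infty\le\varepsilon$ and $|\nabla C'(u')-1_S|_\infty\le\varepsilon$,
where $1_S$ is the indicator vector of $S$. If $\omega$ is the modulus of
continuity of $\B_{C'}$, then
\[
0\le\|\B_{C'}\|_*-\|\CC_{C'}\|_\infty\le(d+1)\omega(\varepsilon)
+d\varepsilon\|\B_{C'}\|_\infty .
\]
The lemma follows because $\B_{C'}\rightsquigarrow\B_C$ as $\varepsilon\to0$.

Choose finitely many pairs $(x^i,S_i)$, with $x^i\in(0,1)^d$, such that for
each $S$ the points with $S_i=S$ form an $\varepsilon/2$-net. Approximate $C$
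by a finitely supported distribution on $(0,1)^d$. For each $i$ and $q$, add an
atom of very small mass whose $q$-th coordinate is $x^i_q$. Let all its other
coordinates lie below those of $x^i$ if $q\in S_i$, and above them otherwise.
We can arrange that there are no further coincidences among the coordinates of
the atoms and the $x^i$. Now spread each atom uniformly over a very small cube
centered at it.

The resulting distribution function $H$ can be made as close to $C$ as we wish.
Its margins $F_q$ are continuous, close to uniform, and strictly increasing
near $x^i_q$. For $x$ near $x^i$, by construction,
\[
H(x)=\text{constant}+\sum_{q\in S_i}F_q(x_q).
\]
So the copula of $H$ is close to $C$, and is affine with gradient $1_{S_i}$
near the interior point $u^i=(F_q(x^i_q))_q$. We may assume
$|u^i-x^i|_\infty\le\varepsilon/2$. The Bernstein approximations of this copula
converge to it uniformly. Their gradients at $u^i$ converge to $1_{S_i}$,
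because affine functions are reproduced and the weights of nodes away from
$u^i$ have exponentially small derivatives at $u^i$. Take one of high degree
and mix in a little of the independence copula. \qed

\bigskip
We need three more lemmas for the theorems of Section 3.

\begin{lemma}\label{l:clt}
Assume (1) and let $C_N\to C$ uniformly. Under $P_{C_N}$,
$\kappa(\HH_1-\HH_2)\rightsquigarrow\B_C$. Moreover, the conditional law of
$\kappa(\tilde C_1^\pi-\tilde C_2^\pi)$ given the data converges weakly to that
of $\B_C$, in probability.
\end{lemma}

\pf{Lemma \ref{l:clt}}
Orthants form a VC class. Hence, if distribution functions $G_N$ converge
uniformly to $C$, the empirical process of an i.i.d.\ sample from $G_N$
converges weakly to $\B_C$, and its supremum has bounded second moments (van
der Vaart and Wellner, 1996, Sections 2.8.3 and 2.14.1). This proves the first
claim.

The pooled distribution function $\bar C=(n\hat C_1+m\hat C_2)/N$ converges
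uniformly to $C$ in probability. Passing to subsequences, we may treat it as a
deterministic convergent sequence. We have
\[
\kappa(\tilde C_1^\pi-\tilde C_2^\pi)=\sqrt{N/m}\ \sqrt n(\tilde C_1^\pi-\bar C),
\]
where $\tilde C_1^\pi$ comes from sampling without replacement. The finite
dimensional distributions converge to those of $\B_C$ by the finite population
central limit theorem (H\'ajek, 1960). A modulus of continuity is a convex
function of the process, so its mean does not decrease if we sample with
replacement instead (Hoeffding, 1963; van der Vaart and Wellner, 1996,
Proposition A.1.9). Asymptotic equicontinuity now follows from the first
paragraph with $G_N=\bar C$. \qed

\bigskip
The next two lemmas concern $d=2$. Their proofs use the double sum method
(Piterbarg, 1996) and a local estimate in the style of Talagrand (1994). For a
permutation $\sigma$ of $\{1,\dots,2k\}$, divide the unit square into a
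$2k\times2k$ grid. Let $C_\sigma$ spread mass $1/(2k)$ uniformly over each of
the cells $(i,\sigma(i))$, which we call occupied. Let $\nu$ be the number of
occupied cells that have at least $k$ others in a single one of the four
directions southwest, southeast, northwest and northeast.

\begin{lemma}\label{l:count}
As $t\to\infty$,
\[
P(\|\B_{C_\sigma}\|_*>t)\ge\Big(\frac{16(4k-\nu)}{2k+1}-o(1)\Big)t^2e^{-2t^2}.
\]
\end{lemma}

\pf{Lemma \ref{l:count}}
Put $w=1/(2k)$. Take $i>k$ such that cell $i$ has fewer than $k$ occupied cells
to its southwest. Let $\sigma(i')$ be the $k$-th smallest of
$\sigma(1),\dots,\sigma(i-1)$, so that $\sigma(i)<\sigma(i')$. Consider the
southwest quadrants whose corner lies in column $i$ and row $\sigma(i')$. Each
contains $k-1$ whole occupied cells, a left part of cell $i$ of mass $x$, and a
lower part of cell $i'$ of mass $y$. Restrict $x$ and $y$ to $[\eta,w-\eta]$,
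where $\eta>0$ satisfies $w-2\eta>1/(2k+1)$, and call this family of quadrants
a patch. The construction yields $k$ patches, less the number of cells with at
least $k$ others to their southwest. Over all four orientations we obtain
$4k-\nu$ patches.

A comparison of covariances shows that, on a patch, $\B_{C_\sigma}$ has the law
of the increments of $b$ over the arcs $[-y,\frac12-w+x]$ of the circle
$\mathbb R/\mathbb Z$. These increments have a rotation invariant law, and
their supremum over all arcs is $\max b-\min b$. The interiors of $2k+1$
equally spaced rotations of our family cover all arcs of length $1/2$. The
uncovered arcs have variances bounded away from $1/4$, so by (G1) their
supremum exceeds $t$ with probability $o(e^{-2t^2})$. By (\ref{e:kk}) and the
union bound, the supremum of $\B_{C_\sigma}$ over a patch exceeds $t$ with
probability at least $(8-o(1))t^2e^{-2t^2}/(2k+1)$. The same is true of
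$-\B_{C_\sigma}$.

By Bonferroni's inequality it remains to show that any two of these $2(4k-\nu)$
events meet with probability $o(e^{-2t^2})$. Let $X$ and $X'$ be variables from
the two signed patches. A quadrant in a patch cuts exactly one occupied cell
vertically and one horizontally. This ordered pair of cells determines the
corner cell and the orientation, and hence the patch. So quadrants from
different patches are neither equal nor complementary up to null sets. Two
quadrants from the same patch are not complementary either. Thus
$\Var(X-X')>0$, and by compactness it is bounded away from zero. Since
$\Var(X+X')\le1-\Var(X-X')$, (G1) gives $P(\sup(X+X')>2t)=o(e^{-2t^2})$. \qed

\begin{lemma}\label{l:dich}
Let $d=2$ and $L\ge2$. There are $c_L>0$ and $t_L$ such that, for every $t\ge
t_L$ and every copula $C$, either
\[
P(\|\B_C\|_\infty>t)\ge c_L\,te^{-2t^2}\qquad\text{or}\qquad
P\big(\sup_{Q}|\B_C(Q)|>t\big)\le A(Lt+e^{-L}t^2)e^{-2t^2},
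\]
where $Q$ runs over northeast quadrants.
\end{lemma}

\pf{Lemma \ref{l:dich}}
Let $\Delta(s)=s-C(s,s)$, which is $1$-Lipschitz, and let $w=1/2-2L/t$.

\emph{Case 1: $\Delta(w)\ge L/t$.} Let $s\in[w,w+1/t]$ and $z\in[0,1/t]$. Since
$z\le\Delta(s)$, we can choose $v\ge s$ with $C(s,v)=s-z$, and then $u\ge s$
with $C(u,v)=s$. The quadrant $Q=[0,u]\times[0,v]$ has mass $s$, of which $z$
lies to the right of the abscissa $s$. For two such quadrants,
\[
|s-s'|\le C(Q\triangle Q'),\qquad|z-z'|\le2C(Q\triangle Q').
\]
So $X=\B_C(Q)$ and $X'=\B_C(Q')$ satisfy
\[
\gamma\equiv\Var(X-X')=C(Q\triangle Q')-(s-s')^2\ge\tfrac14\max(|s-s'|,|z-z'|).
\]
Also $P(X>t,X'>t)\le P(X+X'>2t)\le t^{-1}e^{-2t^2}e^{-2t^2\gamma}$. Let $(s,z)$
run over a lattice of mesh $t^{-2}$, which has about $t^2$ points, and let $R$
count the variables that exceed $t$. Each does so with probability at least
$c'_Lt^{-1}e^{-2t^2}$. Hence $ER\ge c''_Lte^{-2t^2}$, while $ER^2\le
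Ate^{-2t^2}$. The first alternative follows from $P(R>0)\ge(ER)^2/ER^2$.

\emph{Case 2: $\Delta(w)<L/t$.} Northeast quadrants with mass outside
$[1/4,3/4]$ contribute $o(e^{-2t^2})$, uniformly in $C$, by (G1) and (G2). Sort
the others into classes according to three features: which coordinate of the
corner $(u,v)$ is larger, the value of that coordinate to within $t^{-2}$, and
the mass to within $t^{-2}$. Off a strip of mass $t^{-2}$ the members of a
class are nested, so they all agree outside a set of mass at most $3t^{-2}$.

Fix a member $Q_0$ of a class, with mass $s$. Write
$\B_C(Q)=\beta_Q\B_C(Q_0)+Y(Q)$, with $Y$ independent of $\B_C(Q_0)$. Then
$\beta_Q=1+O(t^{-2})$. By (G1) and (G2), $Z=t\sup_QY(Q)\ge0$ has subgaussian
tails with absolute constants. If some $\B_C(Q)$ in the class exceeds $t$, then
$\B_C(Q_0)>t-A(1+Z)/t$. The standard normal tail satisfies $\bar\Phi(x-y)\le
e^{2xy}\bar\Phi(x)$ for $x\ge1$ and $y\ge0$. Conditioning on $Z$, we find that
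the class contributes at most
\[
A\,\bar\Phi\big(t/\sqrt{s(1-s)}\big)\le At^{-1}e^{-2t^2}e^{-8t^2(s-1/2)^2}.
\]
Summed over all mass levels, the last factor gives at most $At$. Summed over
the levels with $|s-1/2|>L/t$, it gives at most $Ate^{-L}$, and each such level
has at most $At^2$ classes. If $|s-1/2|\le L/t$, then
$w\le\max(u,v)\le1/2+L/t$, because a corner in $[0,w]^2$ gives mass at least
$1-w-\Delta(w)>1/2+L/t$. So each such level has at most $ALt$ classes. Adding
up, over both signs, gives the second alternative. \qed

\pf{Theorems \ref{t:tail}(i) and \ref{t:plain}(i)}
Let $W_0,\dots,W_{2n}$ be a simple random walk from zero conditioned to end at
zero. Put $r_\ell=\binom{2n}{n+\ell}/\binom{2n}{n}$. Let $I_c$ be the set of
integers $a$ such that $W$ visits $a$ and later $a+c$. Split such a path at its
first visit to $a$ and its next visit to $a+c$, and reflect the three pieces so
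that each has nonnegative displacement. This is a bijection onto the paths
ending at $2\ell=|a|+c+|a+c|$, so $P(a\in I_c)=r_\ell$. Summing over $a$,
\[
E|I_c|=(c+1)r_c+2\sum_{\ell>c}r_\ell .
\]
Since $I_{c+1}\cup(I_{c+1}+1)\subset I_c$, we have
$1(I_c\ne\emptyset)\le|I_c|-|I_{c+1}|$. Using $r_{c+1}/r_c=(n-c)/(n+c+1)$, we
get
\begin{equation}\label{e:walk}
P\Big(\max_{i\le j}(W_j-W_i)\ge c\Big)\le(c+1)r_c-cr_{c+1}
=r_c\Big(1+\frac{c(2c+1)}{n+c+1}\Big).
\end{equation}
Condition on the unordered set of the $2n$ transformed observations. Their
sample labels, coded $\pm1$, are exchangeable. The variable
$n\|\HH_1-\HH_2\|_*$ is the maximum of eight variables of the form $D(\sigma)$,
one for each orientation and sign. Lemmas \ref{l:contr} and \ref{l:swap} and
(\ref{e:walk}) now prove Theorem \ref{t:tail}(i). Letting $n\to\infty$ with
$c/\sqrt{2n}\to t$, we also obtain from Lemma \ref{l:clt} that
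\begin{equation}\label{e:gauss}
P\big(\sup_Q\B_C(Q)>t\big)\le(1+4t^2)e^{-2t^2}
\end{equation}
for every bivariate $C$, where $Q$ runs over the quadrants of any one
orientation.

For Theorem \ref{t:plain}(i) we may assume $\alpha<1/8$. The integer
$D=n\|\hat C_1-\hat C_2\|_\infty$ is at most $n/2$ by the Fr\'echet bounds.
Order the pooled pseudo-observations by their first coordinates, which come in
tied pairs. The permuted labels form a walk distributed as $W$, and
$n\|\tilde C_1^\pi-\tilde C_2^\pi\|_\infty\ge\max_iW_{2i}$. A walk that reaches
$D+1$ is at height $D$ or $D+1$ at some even time. By reflection,
$\tilde\rho^{(\infty)}\ge r_{D+1}$. Also $\tilde\rho^{(\infty)}=1$ when $D=0$.

Let $c$ be the least integer in $[1,n/2]$ with $r_{c+1}\le\alpha$. If there is
none, the test never rejects. Otherwise rejection implies $D\ge c$, and by
Theorem \ref{t:tail}(i) this has probability at most
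\[
8r_{c+1}\Big(1+\frac{(c+1)(2c+1)}{n-c}\Big).
\]
Since $\log(x/y)\ge2(x-y)/(x+y)$ for $x\ge y>0$,
\[
\log\frac1{r_{c+1}}=\sum_{j=0}^c\log\frac{n+j+1}{n-j}\ge\frac{2(c+1)^2}{2n+1}
\ge\frac{(c+1)(2c+1)}{4(n-c)} .
\]
The claim follows because $x\{1+4\log(1/x)\}$ increases on $(0,1/8]$. \qed

\pf{Theorems \ref{t:tail}(ii), \ref{t:plain}(ii) and \ref{t:star}}
We treat the three events $\{T>t\}$, $\{\tilde\rho^{(\infty)}\le\alpha\}$ and
$\{\rho^*\le\alpha\}$ together, calling each $G_N$. Let $c(C)$ be,
respectively, $t$, $q_\alpha(C)$ and the upper $\alpha$ quantile of
$\|\B_C\|_*$. By (G3), $c(C)$ is continuous in $C$. If $C_N\to C$ and
$\varepsilon>0$, then Lemma \ref{l:clt} and (G3) give
\[
\{T>c(C)+\varepsilon\}\subset G_N\subset\{T>c(C)-\varepsilon\}
\]
up to events of vanishing $P_{C_N}$-probability. Every sequence of copulas has
a uniformly convergent subsequence. So Lemmas \ref{l:contr} and \ref{l:clt} and
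(G3) yield
\[
\limsup_N\ \sup_CP_C(G_N)\le\sup_CP(\|\B_C\|_*>c(C)).
\]
Conversely, fix $C$ and take $C_j$ from Lemma \ref{l:dense}. By (3),
$\liminf_NP_{C_j}(G_N)\ge P(\|\CC_{C_j}\|_\infty>c(C_j))$. The right side tends
to $P(\|\B_C\|_*>c(C))$ as $j\to\infty$. For the third event this limit is
$\alpha$, whatever $C$ is. \qed

\pf{Theorems \ref{t:tail}(iii) and \ref{t:plain}(iii)}
\emph{General $d$.} The function $y\mapsto1(y\le u)-\sum_{q\in S}1(y_q\le u_q)$
takes values in $[0,1]$ if $S$ is empty, and in $[1-d,0]$ otherwise. Its
variance is therefore at most $(d-1)^2/4$. By (G1) and (G2),
\[
\Psi_d(t)\le\exp\{-2(t-A)^2/(d-1)^2\}\quad\text{for }t>A .
\]
Section 4 shows that $\Psi_d(t)\ge P(\|b\|_\infty>t/(d-1))$, which gives the
asymptotics of $\log\Psi_d$. Each margin of $\B_C$ is a standard Brownian
bridge, so $q_\alpha(C)\ge t_\alpha$ and $s_d(\alpha)\le\Psi_d(t_\alpha)$.
Together with (\ref{e:M}) and $2t_\alpha^2\sim\log(1/\alpha)$, this gives the
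exponent of $s_d$.

\emph{The constant 32.} The upper bound on $\Psi_2$ is eight times
(\ref{e:gauss}). For the lower bound take
\[
\sigma=(2k,\quad k,k-1,\dots,2,\quad 2k-1,2k-2,\dots,k+1,\quad1).
\]
A cell in either of the two middle runs has at most $k-1$ cells in each
direction, so $\nu=2$. Lemma \ref{l:count} gives the constant
$16(4k-2)/(2k+1)$, which tends to $32$ as $k\to\infty$.

\emph{The constant 4, lower bound.} Let $\sigma$ be the identity. There are
$2k$ patches, and each occupied cell is cut in two of them. Obtain $C$ from
$C_\sigma$ by spreading the mass of cells $k$ and $k+1$ uniformly along their
increasing diagonals. At least $2k-4$ patches are unaffected, so the proof of
Lemma \ref{l:count} gives
\[
P(\|\B_C\|_*>t)\ge\Big(\frac{16(2k-4)}{2k+1}-o(1)\Big)t^2e^{-2t^2}.
\]
A southwest quadrant whose mass differs from $1/2$ by less than $1/(2k)$ now
agrees with a strip $[0,s]\times[0,1]$ up to a null set. By (G1) and
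(\ref{e:kk}), $P(\|\B_C\|_\infty>t)\sim2e^{-2t^2}$. At $t=q_\alpha(C)$ we thus
have $16t^2e^{-2t^2}\sim4\alpha\log(1/\alpha)$. Let $\alpha\to0$ and then
$k\to\infty$.

\emph{The constant 4, upper bound.} Let $C$ be arbitrary and $t=q_\alpha(C)\ge
t_\alpha$. By (\ref{e:kk}) and (\ref{e:gauss}),
\[
(2-o(1))e^{-2t^2}\le\alpha\le2(1+4t^2)e^{-2t^2},
\]
so $2t^2\sim\log(1/\alpha)$ as $\alpha\to0$, uniformly in $C$. Fix $L\ge2$.
Under the first alternative of Lemma \ref{l:dich},
\[
P(\|\B_C\|_*>t)\le8(1+4t^2)\,\alpha/(c_Lt)=o(\alpha\log(1/\alpha)).
\]
Under the second, the southwest quadrants contribute $\alpha$, and we apply
(\ref{e:gauss}) to the northwest and southeast quadrants with both signs. This
gives
\begin{align*}
P(\|\B_C\|_*>t)&\le\alpha+\{4(1+4t^2)+A(Lt+e^{-L}t^2)\}e^{-2t^2}\\
&\le(4+Ae^{-L}+o(1))\,\alpha\log(1/\alpha).
\end{align*}
Let $\alpha\to0$ and then $L\to\infty$. \qed

\pf{Proposition \ref{p:cvm}}
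Let $\Lambda(X)$ be the largest eigenvalue of the covariance operator of a
centered Gaussian element $X$ of $L_2$. By (G1) and a one-dimensional
projection, $\log P(\|X\|_2>t)\sim-t^2/(2\Lambda(X))$. In view of (3) and Lemma
\ref{l:clt}, it suffices to find $C\in\mathcal P$ with
$\Lambda(\B_C)<\frac23\Lambda(\CC_C)$.

Let $C^\dagger$ be the law of $(U,V)$ with $V=U+1/2$ modulo one. It is
piecewise affine, so the formula for $\CC_{C^\dagger}$ makes sense almost
everywhere. As in the proof of Lemma \ref{l:dense}, $C^\dagger$ is a uniform
limit of copulas in $\mathcal P$ whose gradients converge boundedly and almost
everywhere. The covariance kernels then converge in $L_2$, so it is enough to
check the strict inequality at $C^\dagger$.

On the triangle $\{u<1/2<v<u+1/2\}$ the gradient is $(0,1)$, and
$\CC_{C^\dagger}(u,v)=-\B_{C^\dagger}(\{U>1/2\})$. On the mirror image of this
triangle the process takes the opposite value. The two triangles have total
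area $1/4$ and the variable has variance $1/4$. Hence
$\Lambda(\CC_{C^\dagger})\ge1/16$.

Next, $\Lambda(\B_{C^\dagger})$ is the norm of the quadratic form with kernel
$(1-u\vee u')(1-v\vee v')$ on the mean zero functions in $L_2(C^\dagger)$.
Parametrize both segments of the support by $x=1-2\min(u,v)$. Split functions
into parts that are odd and even under exchange of the segments. This gives the
kernels
\[
\tfrac18k_\mp,\qquad k_\mp(x,y)=(x\wedge y)^2+x\wedge y\mp xy,
\]
on $L_2[0,1]$, where $k_+$ acts on mean zero functions. The kernel $k_-$ is
positive semidefinite, with trace $1/2$ and Hilbert--Schmidt norm $1/3$. So it
has rank above one and norm below $1/3$. For $\psi$ with mean zero and norm
one, put $f(x)=\int_x^1\psi$. Then $f(x)^2\le x(1-x)$, $\int f^2\le\pi^{-2}$
and $(\int f)^2\le1/12$. Hence
\begin{align*}
\iint k_+(x,y)\psi(x)\psi(y)\,dx\,dy&=\int(2x+1)f^2+\Big(\int f\Big)^2\\
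&\le\frac2{\pi^2}+\int_{1/2}^1(2x-1)x(1-x)\,dx+\frac1{12}
=\frac2{\pi^2}+\frac1{32}+\frac1{12}<\frac13 .
\end{align*}
Thus $\Lambda(\B_{C^\dagger})<1/24\le\frac23\Lambda(\CC_{C^\dagger})$. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip4pt

Adler, R. J. and Brown, L. D. (1986). Tail behaviour for suprema of empirical
processes. \emph{Annals of Probability} 14, 1--30.

Andrews, D. W. K. and Guggenberger, P. (2010). Asymptotic size and a problem
with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric
Theory} 26, 426--468.

Baringhaus, L. and Gr\"ubel, R. (2026). Pattern-based tests for two-dimensional
copulas. arXiv:2605.13710.

Beare, B. K. and Seo, J. (2020). Randomization tests of copula symmetry.
\emph{Econometric Theory} 36, 1025--1063.

B\"ucher, A., Segers, J. and Volgushev, S. (2014). When uniform weak
convergence fails: Empirical processes for dependence functions and residuals
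via epi- and hypographs. \emph{Annals of Statistics} 42, 1598--1634.

Davydov, Yu. A., Lifshits, M. A. and Smorodina, N. V. (1998). \emph{Local
Properties of Distributions of Stochastic Functionals}. American Mathematical
Society.

Fermanian, J.-D., Radulovi\'c, D. and Wegkamp, M. (2004). Weak convergence of
empirical copula processes. \emph{Bernoulli} 10, 847--860.

Genest, C. and Segers, J. (2010). On the covariance of the asymptotic empirical
copula process. \emph{Journal of Multivariate Analysis} 101, 1837--1845.

Gnedenko, B. V. and Korolyuk, V. S. (1951). On the maximum discrepancy between
two empirical distributions. \emph{Doklady Akademii Nauk SSSR} 80, 525--528.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a
finite population. \emph{Publications of the Mathematical Institute of the
Hungarian Academy of Sciences} 5, 361--374.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random
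variables. \emph{Journal of the American Statistical Association} 58, 13--30.

Kuiper, N. H. (1960). Tests concerning random points on a circle.
\emph{Indagationes Mathematicae (Proceedings)} 63, 38--47.

Lyu, G. and Belalia, M. (2023). Testing the equality of the copulas of two
multivariate populations with Bernstein polynomials. arXiv:2303.02510.

Ngounou Bakam, Y. I. and Pommeret, D. (2021). Smooth test for equality of
copulas. arXiv:2112.05623.

Peacock, J. A. (1983). Two-dimensional goodness-of-fit testing in astronomy.
\emph{Monthly Notices of the Royal Astronomical Society} 202, 615--627.

Piterbarg, V. I. (1996). \emph{Asymptotic Methods in the Theory of Gaussian
Processes and Fields}. American Mathematical Society.

R\'emillard, B. and Scaillet, O. (2009). Testing for equality between two
copulas. \emph{Journal of Multivariate Analysis} 100, 377--386.

Sancetta, A. and Satchell, S. (2004). The Bernstein copula and its applications
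to modeling and approximations of multivariate distributions. \emph{Econometric
Theory} 20, 535--562.

Seo, J. (2018). Randomization tests for equality in dependence structure.
arXiv:1811.02105.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes.
\emph{Annals of Probability} 22, 28--76.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.
\par\endgroup
\end{document}
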